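# Relative-Error Subsampling Bounds for Clustering and Constraint Satisfaction, with a Near-Optimal Test for Bipartiteness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the optimum of a clustering, ranking or constraint satisfaction problem is predicted by its optimum on $m$ random items. Additive-error bounds require order $\varepsilon^{-2}$ items to estimate an optimum of size $\varepsilon$ within a constant factor. We prove a fast rate: for losses of arity $r$ over $q$ labels, the *square roots* of the two optima differ by $O(r^{3/2}\log q\,\log m/\sqrt m)$. For fixed arity, $\tilde O(\log^2 q/(\gamma^2\varepsilon))$ items therefore determine an optimum of size $\varepsilon$ within a factor $1+\gamma$, which is optimal up to logarithms. This proves a conjecture of Bogdanov and Li (2010), and removes the polynomial dependence on the number of labels from the testers of Blais and Seth (2023, 2024). We then give a random-walk test for bipartiteness, and more generally for the consistency of pairwise constraints with two clusters. It uses $\tilde O(\varepsilon^{-3/2})$ adaptive queries, matching the lower bound of Bogdanov and Trevisan (2004) up to logarithms.

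## 1 Introduction

Many learning problems ask for a labeling of items that agrees with information about pairs or small tuples. Examples include correlation clustering [3], clustering from must-link and cannot-link constraints, and ranking from comparisons. When there are many items, it is natural to solve the problem on a random sample and read the result as an estimate of the best loss on the population. For restricted hypothesis classes such estimates are well understood, and their error shrinks faster when the noise is low [11, 27]. Here there is no hypothesis class. Each sampled item has its own free label, so the usual uniform convergence argument does not apply.

Goldreich, Goldwasser and Ron [15] showed that the estimate is nevertheless accurate, at a sample size independent of the population. For additive error $\varepsilon$, the sample size was reduced to about $\varepsilon^{-4}$ in [1, 20, 25]. Bei and Wu [4] recently obtained the optimal order $\varepsilon^{-2}$ for fixed arity and alphabet; see also [5] for Max-Cut. Bernasconi et al. [6] give an additive bound that is polynomial in the arity and polylogarithmic in the alphabet size. A clustering is useful, however, when its loss is small, and additive bounds spend $\varepsilon^{-2}$ items just to tell a loss of $\varepsilon$ from a loss of $2\varepsilon$.

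Faster rates are known for telling loss $\varepsilon$ from loss exactly zero. Alon and Krivelevich [2] showed that $\tilde O(1/\varepsilon)$ vertices suffice for bipartiteness, and Sohler [26] extended this rate to every fixed arity and alphabet. The best general bounds we know are those of Blais and Seth: $\tilde O(q/\varepsilon)$ for $q$-colorability [7], and $\tilde O(qr^3/\varepsilon)$ for constraints of arity $r$ [8]. These results certify that the sample optimum is positive without determining its size. Their dependence on $q$ also cancels the gain when there are about $1/\varepsilon$ labels.

Bogdanov and Li [9] conjectured that more is true for bipartiteness: if a graph is $\varepsilon$-far from bipartite, then the subgraph on $\tilde O(1/\varepsilon)$ random vertices is $\tilde\Omega(\varepsilon)$-far with high probability. They proved this for nearly regular graphs, and Gonen and Ron [17] had proved it for $N$-vertex graphs of maximum degree $O(\varepsilon N)$. For general graphs, Ghosh et al. [14] distinguish distance $\varepsilon$ from distance $(2+\Omega(1))\varepsilon$ with $\tilde O(\varepsilon^{-3})$ queries.

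The conjecture was aimed at an older question: how many *pairs* must be queried to test bipartiteness? The upper bound is $\tilde O(\varepsilon^{-2})$ [2], while the lower bound for adaptive algorithms is $\Omega(\varepsilon^{-3/2})$ [10]. The latter rate is attained under degree restrictions [17], and the conjecture implies some exponent below two for all graphs [9]. To our knowledge, both the conjecture and the exponent have remained open.

We settle both. Our main observation is that the loss of an item's *best response* to the other items generalizes at a fast rate, uniformly over all labelings. This loss can be forecast from a small random subset of labeled items, with squared error proportional to the loss itself. Chaining the forecasts gives a relative deviation bound. Repeated best responses then carry any labeling of the sample to the population.

Several ingredients have precedents. The approximation is Maurey's empirical method [24], combined with chaining [12]. Conditioning a forecast on a randomly indexed part of the sample, and evaluating it on the remainder, is a technique of Negrea et al. [22]. The transfer step is a Frank–Wolfe iteration [13], related to the greedy extension of Mathieu and Schudy [20]. Our tester looks for walks that collide with opposite parity, as does the bounded-degree tester of Goldreich and Ron [16], who also study the chain induced on a subset. Its analysis uses Trevisan's peeling argument [28], Nash's heat kernel argument [21], and second-moment methods for intersections of Markov chains [19, 23]. The new ingredient in that analysis is a Sobolev inequality for simple graphs that requires no bound on the degrees.

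### 1.1 Contributions

- We prove a relative-error subsampling bound for arbitrary bounded losses, with logarithmic dependence on the number of labels (Theorem 2.4). It comes with a procedure that transfers every labeling of the sample to the population.
- We prove the Bogdanov–Li conjecture, with ratio arbitrarily close to one and for all constraint satisfaction problems. We also show that $q$-colorability is testable from $\tilde O(1/\varepsilon)$ vertices, uniformly in $q$ (Section 3.1).
- We obtain the same fast rate for ranking and for correlation clustering with any number of clusters (Section 3.2).
- We show that the adaptive query complexity of testing bipartiteness in dense graphs is $\tilde\Theta(\varepsilon^{-3/2})$ (Section 3.3).

### 1.2 Preliminaries

Let $V$ be a set of $N$ items, and let $q,r\ge2$. An **instance** assigns to each $r$-subset $e\subseteq V$ a loss $\phi_e:[q]^e\to[0,1]$. For $A\subseteq V$ with $|A|\ge r$ and a labeling $\sigma:A\to[q]$, define

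$$
R_A(\sigma)=\binom{|A|}{r}^{-1}\sum_{e\subseteq A}\phi_e(\sigma|_e),\qquad \operatorname{opt}(A)=\min_\sigma R_A(\sigma).
$$

The instance is **$\varepsilon$-far** if $\operatorname{opt}(V)\ge\varepsilon$. Graph coloring is the case $r=2$ in which each monochromatic edge has loss one. Bipartiteness is coloring with $q=2$.

Throughout, $S$ is a uniformly random $m$-subset of $V$, where $r\le m\le N$. We write $D$ and $P$ for the uniform distributions on $V$ and $S$, and $Df$, $Pf$ for the corresponding means of a function $f$. Logarithms are natural unless marked. The letters $C,c$ denote positive universal constants, and $\tilde O(x)$ means $O(x\operatorname{polylog}x)$. Appendix A lists the standard inequalities we use.

## 2 Methods

We first bound the generalization error of best responses, and then use that bound to compare the two optima.

A *labeled item* is a pair $z=(x,l)\in V\times[q]$. If $z_1,\dots,z_r$ involve distinct items, let $\phi(z_1,\dots,z_r)$ be the loss of that labeled $r$-set. Otherwise let it be zero. Thus $\phi$ is symmetric and takes values in $[0,1]$. For a distribution $\mu$ on labeled items, put

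$$
F(\mu)=\int\phi\,d\mu^{\otimes r},\qquad H_\mu(z)=\int\phi(z,\cdot)\,d\mu^{\otimes(r-1)},\qquad g_\mu(x)=\min_{l\in[q]}H_\mu(x,l).
$$

We call $g_\mu$ the **best-response loss**. Note that $F(\mu)=\int H_\mu\,d\mu$.

### 2.1 Uniform Bounds from Random-Subset Forecasts

Split a list of $k(r-1)$ labeled items into consecutive blocks $Z_1,\dots,Z_k$ of length $r-1$. The **forecast** built from this list is

$$
\hat g(x)=\min_{l\in[q]}\frac1k\sum_{i=1}^k\phi\big((x,l),Z_i\big).
$$

**Lemma 2.1 (Forecast Error).** *If the list is i.i.d. from $\mu$, then for every $x\in V$,*

$$
\mathbb E\hat g(x)\le g_\mu(x),\qquad \mathbb E\big(\hat g(x)-g_\mu(x)\big)^2\le\frac{(3+2\log q)\,g_\mu(x)}{k}.
$$

The proof is in Appendix B.1. The error depends on the loss of the best label only, however large the losses of the other labels may be.

Let $\mathcal M(S)$ be the set of all distributions on labeled items whose item marginal is $\alpha P+(1-\alpha)D$ for some $\alpha\in[0,1]$. For $\delta\in(0,1)$, define

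$$
\kappa=C_0\,\frac{r\log^2q\,\log^2m+\log(1/\delta)}{m},\tag{1}
$$

where $C_0$ is a sufficiently large universal constant. In particular, $\kappa\ge r/m$.

**Theorem 2.2 (Relative Deviation Bound for Best Responses).** *With probability at least $1-\delta$,*

$$
\Big|\sqrt{Dg_\mu}-\sqrt{Pg_\mu}\Big|\le\sqrt\kappa\qquad\text{for all }\mu\in\mathcal M(S).\tag{2}
$$

The proof is in Appendix B.2. Once the random indices are fixed, a forecast from $k$ blocks is described by $O(kr\log q)$ bits. Its squared error is $O(g_\mu\log q/k)$. The product does not depend on $k$, so each dyadic scale contributes the same amount.

### 2.2 Transferring Labelings between Sample and Population

One round of best responses need not give a good labeling, because the responses may conflict with one another. We therefore introduce them gradually.

Let $(A,B)$ be either $(S,V)$ or $(V,S)$, and let $\sigma$ label $A$. The **transfer procedure** has three steps.

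1. Let $\mu_0$ be the law of $(x,\sigma(x))$ for $x$ uniform in $A$. Set $\eta=m^{-2}$.
2. For $j=0,\dots,m^3-1$, let $\nu_j$ be the law of $(x,\arg\min_lH_{\mu_j}(x,l))$ for $x$ uniform in $B$, breaking ties arbitrarily. Set $\mu_{j+1}=(1-\eta)\mu_j+\eta\nu_j$.
3. Let $\bar\nu$ be the normalized mixture of the $\nu_j$ that appears in the last iterate. Label each $x\in B$ independently from $\bar\nu(\cdot\mid x)$, and derandomize by conditional expectations.

The running time is polynomial in $(Nq)^r$. Items of $A\cap B$ may change their labels.

**Proposition 2.3 (Transfer).** *If (2) holds, the resulting labeling $\tau$ of $B$ satisfies*

$$
\sqrt{R_B(\tau)}\le\sqrt{R_A(\sigma)}+3r\sqrt\kappa.
$$

The proof is in Appendix B.3. Applying the proposition in both directions, on the event of Theorem 2.2, gives our main bound.

**Theorem 2.4 (Relative-Error Subsampling Bound).** *For every instance, with probability at least $1-\delta$,*

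$$
\Big|\sqrt{\operatorname{opt}(S)}-\sqrt{\operatorname{opt}(V)}\Big|\le3r\sqrt\kappa=O\!\left(\frac{r^{3/2}\log q\,\log m+r\sqrt{\log(1/\delta)}}{\sqrt m}\right).
$$

*On the same event, the transfer procedure maps every labeling $\sigma$ of $S$ to a labeling $\tau$ of $V$ with*

$$
R_V(\tau)\le R_S(\sigma)+6r\sqrt{\kappa R_S(\sigma)}+9r^2\kappa.
$$

For fixed $r$ and $q$, the error in the optimum is of order $\sqrt{\operatorname{opt}(V)/m}+1/m$, up to logarithms. The second statement covers labelings produced by any heuristic, since $\sigma$ need not be optimal.

## 3 Bounds for Specific Problems

### 3.1 Constraint Satisfaction and Coloring

**Corollary 3.1 (Sample Size for Relative Error).** *Let $\varepsilon,\gamma\in(0,1]$ and $a=r^3\log^2q/(\gamma^2\varepsilon)$. If $m\ge Ca\log^2a$, then with probability at least $9/10$,*

$$
|\operatorname{opt}(S)-\operatorname{opt}(V)|\le\frac\gamma4\max\{\operatorname{opt}(V),\varepsilon\}.
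$$

*In particular, $\operatorname{opt}(S)$ distinguishes $\operatorname{opt}(V)\le\varepsilon$ from $\operatorname{opt}(V)\ge(1+\gamma)\varepsilon$.*

*Proof.* With $\delta=1/10$ and $C$ large, $d=3r\sqrt\kappa$ is at most $\gamma\sqrt\varepsilon/10$. By Theorem 2.4, the optima differ by at most $2d\sqrt{\operatorname{opt}(V)}+d^2$. The last claim follows from $(1+\gamma)(1-\gamma/4)>1+\gamma/4$. ∎

Taking $r=q=2$ and $\gamma=1$ proves the Bogdanov–Li conjecture. If a graph is $\varepsilon$-far from bipartite, then $O(\varepsilon^{-1}\log^2(2/\varepsilon))$ random vertices induce a graph that is $3\varepsilon/4$-far with probability $9/10$. By (1), a further $O(\varepsilon^{-1}\log(1/\delta))$ vertices reduce the failure probability to $\delta$. For any fixed $\gamma$, reading all sampled pairs distinguishes distance $\varepsilon$ from $(1+\gamma)\varepsilon$ with $\tilde O(\varepsilon^{-2})$ queries. This improves both the ratio and the query bound of [14].

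Rejecting when $\operatorname{opt}(S)>0$ gives a one-sided satisfiability test on $\tilde O(r^3\log^2q/\varepsilon)$ items, compared with $\tilde O(r^3q/\varepsilon)$ in [8]. For coloring, a random labeling shows that $\operatorname{opt}(V)\le1/q$, so only $q\le1/\varepsilon$ is relevant. Hence $O(\varepsilon^{-1}\log^4(2/\varepsilon))$ vertices suffice to test $q$-colorability for every $q$.

The dependence on $\varepsilon$ and $\gamma$ is optimal up to logarithms, already for bipartiteness.

**Proposition 3.2 (Lower Bound).** *Let $\varepsilon\le1/20$ and $\gamma\le1$, and let $N$ be sufficiently large. Suppose a test sees the subgraph induced by $S$ and distinguishes distance at most $\varepsilon$ from distance at least $(1+\gamma)\varepsilon$ to bipartiteness, with probability $2/3$. Then $m\ge c/(\gamma^2\varepsilon)$.*

The proof is in Appendix B.4.

### 3.2 Correlation Clustering and Ranking

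In correlation clustering, each pair has one loss in $[0,1]$ for being placed together and another for being separated. We minimize the average loss over all partitions, and $r=2$. In ranking, each $r$-set has a loss in $[0,1]$ that depends on its relative order, and we minimize over all linear orders. Write $\operatorname{opt}^*$ for either optimum. Neither problem has a bounded alphabet, but the logarithmic dependence on $q$ lets us take $q=m$.

**Corollary 3.3 (Clustering and Ranking).** *For both problems, with probability at least $1-\delta$,*

$$
\Big|\sqrt{\operatorname{opt}^*(S)}-\sqrt{\operatorname{opt}^*(V)}\Big|\le Cr^{3/2}\,\frac{\log^2m+\sqrt{\log(1/\delta)}}{\sqrt m}.
$$

*Proof.* A labeling by $[m]$ defines a partition. It also defines a ranking, with ties broken by a fixed order on $V$. This gives an instance with $q=m$ and $\operatorname{opt}^*(A)\le\operatorname{opt}(A)$ for $A\in\{S,V\}$.

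Conversely, giving each cluster of a partition a uniformly random label merges a separated pair with probability $1/m$. Cutting a ranking into $m$ consecutive blocks of nearly equal size ties at most a $1/m$ fraction of pairs. In both cases $\operatorname{opt}(A)\le\operatorname{opt}^*(A)+r^2/(2m)$. Now apply Theorem 2.4. ∎

### 3.3 Testing Two-Cluster Consistency with Adaptive Queries

A **signed graph** is a symmetric function $s(u,v)\in\{-1,0,1\}$ with $s(u,u)=0$. The values mean cannot-link, no constraint, and must-link. Pairs with $s(u,v)\ne0$ are edges. A labeling $\sigma$ by $\pm1$ violates an edge if $\sigma_u\sigma_v\ne s(u,v)$.

The **frustration** is the least possible number of violated edges. The graph is **consistent** if its frustration is zero. This is an instance with $r=q=2$, and bipartiteness is the case in which every edge is negative. A query reveals one value $s(u,v)$.

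#### 3.3.1 A random walk on the sample

Consider the following walk on a signed graph with $n$ vertices. It starts at a uniform vertex. At each step it proposes a uniform vertex, queries the pair formed with its current position, and moves if that pair is an edge. Otherwise it stays in place.

For a power of two $Q$, the procedure $\mathrm{Walk}(Q)$ runs $Q/\rho$ independent walks of $5\rho$ steps for each $\rho\in\{1,2,4,\dots,Q\}$. It rejects if the edges traversed by some walk are inconsistent. It makes at most $5Q(1+\log_2Q)$ queries and never rejects a consistent graph.

**Theorem 3.4 (Finding an Inconsistent Cycle).** *Suppose a signed graph on $n$ vertices has frustration at least $bn$, where $b\ge1$. If $Q\ge Cn^{3/2}\sqrt{\log n}/b$, then $\mathrm{Walk}(Q)$ rejects with probability at least $1-e^{-4}$.*

The proof is in Appendix C. We find a part of the graph with signed edge expansion bounded below. Because there are no parallel edges, its signed heat kernel decays like $t^{-2}$, whatever the degrees. This is the decay rate of the four-dimensional lattice, and it is just enough for a second-moment bound on intersections.

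#### 3.3.2 Query complexity

Theorem 3.4 needs a sample whose frustration is at least linear in its size. Knowing only that the sample is inconsistent would not suffice. Corollary 3.1 supplies the stronger property.

**Theorem 3.5 (Query Complexity of Bipartiteness).** *There is an algorithm making $O(\varepsilon^{-3/2}\log^{5/2}(2/\varepsilon))$ queries that accepts every consistent signed graph and rejects every $\varepsilon$-far signed graph with probability at least $2/3$.*

*Proof.* Set $n=\lceil C\varepsilon^{-1}\log^2(2/\varepsilon)\rceil$. To ensure that there are at least $n$ vertices, replace each vertex by $n$ mutually nonadjacent twins. A query to the new graph costs at most one query to the original, and consistency is preserved. Choosing one random twin of each vertex shows that the frustration grows by a factor of at least $n^2$. An $\varepsilon$-far graph therefore remains $\varepsilon/2$-far.

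Sample $n$ vertices of the new graph. By Corollary 3.1, with probability $9/10$ the sample is $\varepsilon/4$-far. Its frustration is then at least $bn$, where $b=\varepsilon(n-1)/8\ge1$. Apply Theorem 3.4 with

$$
Q=O\big(\sqrt{n\log n}/\varepsilon\big)=O\big(\varepsilon^{-3/2}\log^{3/2}(2/\varepsilon)\big).
$$

The rejection probability is at least $9/10-e^{-4}>2/3$. ∎

Bogdanov and Trevisan [10] proved that distinguishing bipartite graphs from $\varepsilon$-far graphs with probability $2/3$, for all large $N$, requires $\Omega(\varepsilon^{-3/2})$ queries. Non-adaptive algorithms require $\Omega(\varepsilon^{-2})$. Thus the exponent in Theorem 3.5 is optimal, and adaptivity gives a polynomial saving.

**Remark 3.6 (Scope of the bounds).** We do not claim that the logarithmic factors or the power of $r$ are optimal. When $r$ and $q$ are fixed and the optimum is of constant order, the additive bound of [4] avoids our factor $\log m$. Computing $\operatorname{opt}(S)$ may take time exponential in $m$. The tester of Theorem 3.5 does not compute it, and only propagates signs along its walks.

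## A Standard Inequalities

**(A1)** The average of $k$ i.i.d. variables in $[0,1]$ with mean $H>0$ has variance at most $H/k$. For $y\ge0$, it is at most $H-y$ with probability at most $\exp(-ky^2/(2H))$.

**(A2)** If $X_1,\dots,X_k$ are drawn without replacement from a finite set with uniform distribution $D'$, then $\mathbb E\exp\sum_if(X_i)\le(D'e^f)^k$ for every real function $f$ [18, Theorem 4].

**(A3)** For all real $u$, $e^{u-u^2}\le1+u+u^2$. For $u\ge-1/2$ this follows from $\log(1+u)\ge u-u^2$. For $u<-1/2$, the left side is below $e^{-3/4}$ and the right side is at least $3/4$.

## B Proofs of the Subsampling Results

### B.1 Proof of Lemma 2.1

Write $g=g_\mu(x)$ and $H_l=H_\mu(x,l)$. Let $\hat H_l$ be the average in the definition of $\hat g=\hat g(x)$, and let $l^*$ minimize $H_l$. Since $\hat g\le\hat H_{l^*}$, we have $\mathbb E\hat g\le g$. If $g=0$, this proves the lemma. Otherwise, (A1) gives $\mathbb E(\hat g-g)_+^2\le g/k$.

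For $0<y\le g$, the function $H\mapsto(H-g+y)^2/H$ is increasing on $[g,\infty)$. Hence (A1) and a union bound give

$$
\mathbb P(\hat g\le g-y)\le q\exp\big(-ky^2/(2g)\big).
$$

For $y>g$ this probability is zero. Therefore

$$
\mathbb E(g-\hat g)_+^2\le\int_0^\infty\min\{1,qe^{-kv/(2g)}\}\,dv=\frac{2g(1+\log q)}k.
$$

Adding the two bounds completes the proof. ∎

### B.2 Proof of Theorem 2.2

The case $m=N$ is trivial, so assume $m<N$. Let $X=(X_1,\dots,X_m)$ list $S$ in uniformly random order.

**Lemma B.1.** *Fix $I\subseteq[m]$, and let $f:V\to\mathbb R$ be determined by $(X_i)_{i\in I}$. Then*

$$
\mathbb E\exp\Big(m\big[(D-P)f-(D+P)f^2\big]\Big)\le e^{|I|/2}.
$$

*Proof.* Condition on $(X_i)_{i\in I}$. Put $p=|I|$, and let $D'$ be uniform on the other $N-p$ items. Since $(m-p)/(N-p)\le m/N$, the measure $mD-(m-p)D'$ is nonnegative, and its mass is $p$. Both $f-f^2$ and $-f-f^2$ are at most $1/4$. The exponent is therefore at most

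$$
\frac p2+(m-p)D'(f-f^2)-\sum_{i\notin I}(f+f^2)(X_i).
$$

By (A2) and (A3),

$$
\mathbb E\exp\Big(-\sum_{i\notin I}(f+f^2)(X_i)\Big)\le\big(1-D'(f-f^2)\big)^{m-p}\le e^{-(m-p)D'(f-f^2)}.\qquad∎
$$

**A family of forecasts.** Set $t=\lceil\log(4q)\rceil$ and $L=\lceil\log_2m\rceil$. For $0\le j\le L$, let $k_j=2^jt$ and $p_j=(r-1)k_j$.

Draw a seed $\omega=(I_i,Y_i)_{i\le p_L}$, where each $I_i$ is uniform in $[m]$ and each $Y_i$ is uniform in $V$. All these variables are independent of one another and of $X$. A *code* is a sequence $(c_i,l_i)_{i\le p_L}$ in $\{0,1\}\times[q]$. The sample, seed and code determine the labeled items

$$
z_i=\begin{cases}(X_{I_i},l_i)&\text{if }c_i=1,\\ (Y_i,l_i)&\text{if }c_i=0.\end{cases}
$$

Let $\hat g_j$ be the forecast built from $z_1,\dots,z_{p_j}$. Put $\Delta_0=\hat g_0$ and $\Delta_j=\hat g_j-\hat g_{j-1}$ for $j\ge1$. The function $\Delta_j$ uses only the first $p_j$ entries of the code. For a fixed seed and code, it is determined by at most $p_j$ fixed coordinates of $X$.

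**The good event.** For $\lambda\in\mathbb R$, define

$$
W_{j,\lambda}(X,\omega)=\sum\exp\Big(m\big[\lambda(D-P)\Delta_j-\lambda^2(D+P)\Delta_j^2\big]\Big),
$$

where the sum runs over the $(2q)^{p_j}$ code prefixes. By Lemma B.1,

$$
\mathbb EW_{j,\lambda}\le(2q\sqrt e)^{p_j}\le\exp(2^jrt^2).
$$

Let $u=\log(2(L+1)(L+2)/\delta)$ and $K_j=u+2^jrt^2$. For each $j$ consider the values

$$
\lambda=\pm\sqrt{\frac{2^jK_j}{18\,\Gamma m}},\qquad\Gamma\in\{2,1,\tfrac12,\dots,2^{-L}\}.
$$

By Markov's inequality and a union bound, with probability at least $1-\delta$ over $X$,

$$
\mathbb E_\omega W_{j,\lambda}(X,\omega)\le e^{K_j}\quad\text{for all these pairs }(j,\lambda).\tag{3}
$$

This event does not refer to $\mu$. Fix any $X$ for which it holds.

**Chaining.** Take $\mu\in\mathcal M(S)$, with item marginal $\alpha P+(1-\alpha)D$. Write $g=g_\mu$ and $G=Dg+Pg$. We show that

$$
|Dg-Pg|\le\sqrt{\kappa G}.\tag{4}
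$$

This implies (2), because $\sqrt G\le\sqrt{Dg}+\sqrt{Pg}$. If $G<1/m$, then (4) follows from $|Dg-Pg|\le G$. Otherwise choose $\Gamma$ in the grid with $G\le\Gamma\le2G$.

Draw the seed as above. Draw the $c_i$ independently with mean $\alpha$, and draw each $l_i$ from the conditional law under $\mu$ given the selected item. With $X$ fixed, the $z_i$ are i.i.d. from $\mu$. Write $\mathbb E'$ for expectation over this seed and code. Lemma 2.1 gives, pointwise on $V$,

$$
\mathbb E'(\hat g_j-g)^2\le3\cdot2^{-j}g,\qquad\mathbb E'\Delta_j^2\le18\cdot2^{-j}g.
$$

For $j=0$, the second bound uses $\hat g_0^2\le\hat g_0$.

The exponent belonging to the drawn code is at most $\log W_{j,\lambda}$. Jensen's inequality and (3) therefore give

$$
\lambda\,\mathbb E'(D-P)\Delta_j\le18\cdot2^{-j}\lambda^2\Gamma+K_j/m.
$$

Using the two values of $\lambda$ associated with $\Gamma$, we obtain

$$
\big|\mathbb E'(D-P)\Delta_j\big|\le12\sqrt{\frac{G\,(2^{-j}u+rt^2)}m}.
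$$

Finally, $0\le g-\mathbb E'\hat g_L\le\sqrt{3g/m}$ pointwise. The means of this remainder under $D$ and $P$ thus both lie in $[0,\sqrt{3G/m}]$. Summing over $j$ gives

$$
|Dg-Pg|\le\sqrt{G/m}\,\Big(48\sqrt u+12(L+1)t\sqrt r+2\Big).
$$

This is (4) for a sufficiently large $C_0$ in (1). ∎

### B.3 Proof of Proposition 2.3

Let $D_A,D_B$ be the uniform distributions on $A,B$, and put $\alpha_j=(1-\eta)^j$. The item marginal of $\mu_j$ is $\alpha_jD_A+(1-\alpha_j)D_B$, so $\mu_j\in\mathcal M(S)$. Write

$$
F_j=F(\mu_j),\qquad g_j=g_{\mu_j},\qquad y_j=\sqrt{F_j+\kappa}.
$$

Along a segment between two distributions, the second derivative of $F$ is at most $2r(r-1)$. Since $\int H_{\mu_j}\,d\nu_j=D_Bg_j$, Taylor's theorem gives

$$
F_{j+1}\le F_j+r\eta\,(D_Bg_j-F_j)+r^2\eta^2.\tag{5}
$$

No label has smaller loss than a best response, so

$$
F_j=\int H_{\mu_j}\,d\mu_j\ge\alpha_jD_Ag_j+(1-\alpha_j)D_Bg_j.\tag{6}
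$$

Thus $D_Bg_j-F_j\le\alpha_j(D_Bg_j-D_Ag_j)$. If the right side is positive, then (6) also gives $D_Ag_j\le F_j$, and (2) yields

$$
D_Bg_j-D_Ag_j\le2\sqrt{\kappa F_j}+\kappa\le3\sqrt\kappa\,y_j.
$$

In either case, (5) implies $y_{j+1}^2\le y_j^2+3r\eta\alpha_j\sqrt\kappa\,y_j+r^2\eta^2$. By concavity of the square root and $y_j\ge\sqrt\kappa$,

$$
y_{j+1}\le y_j+\frac32r\eta\alpha_j\sqrt\kappa+\frac{r^2\eta^2}{2\sqrt\kappa}.
$$

Sum over the $J=m^3$ steps. Using $\sum_j\eta\alpha_j\le1$, $J\eta^2=1/m$ and $\kappa\ge r/m$, we get $y_J\le y_0+2r\sqrt\kappa$. Since $\phi$ vanishes on repeated items, $F_0\le R_A(\sigma)$, and hence $y_0\le\sqrt{R_A(\sigma)}+\sqrt\kappa$.

We have $\mu_J=\alpha_J\mu_0+(1-\alpha_J)\bar\nu$ with $\alpha_J\le e^{-m}\le1/m$. Therefore

$$
F(\bar\nu)\le F_J+r\alpha_J\le y_J^2.
$$

Among $r$ independent uniform items of $B$, a repetition occurs with probability at most $r^2/(2m)$. Independent rounding consequently has expected loss at most $F(\bar\nu)+r^2/(2m)$, and derandomization does not increase it. It follows that

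$$
\sqrt{R_B(\tau)}\le y_J+\sqrt{r\kappa/2}\le\sqrt{R_A(\sigma)}+\big(1+2r+\sqrt{r/2}\big)\sqrt\kappa.
$$

The last coefficient is at most $3r$ for $r\ge2$. ∎

### B.4 Proof of Proposition 3.2

For $p\le1/5$, take a complete tripartite graph whose parts have proportions $p,(1-p)/2,(1-p)/2$, up to rounding. Assign vertices to the parts at random.

The number of monochromatic edges is multilinear in the fractions of the three parts that receive the first color. Some optimal coloring is therefore constant on each part. It follows that $\operatorname{opt}(V)\to p(1-p)$ as $N\to\infty$.

Choose $p<p'\le1/5$ with

$$
p(1-p)=(1-\gamma/2)\varepsilon,\qquad p'(1-p')=(1+2\gamma)\varepsilon.
$$

Then $p'-p\le5\gamma\varepsilon$, and for large $N$ the test must distinguish the two graphs. The induced subgraph is determined by the parts of the sampled vertices, which become i.i.d. as $N\to\infty$. The KL divergence between the two limiting laws is at most

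$$
m\,\frac{(p'-p)^2}{p(1-p)}\le50\,m\gamma^2\varepsilon.
$$

By Pinsker's inequality, this must be bounded below by a positive constant. ∎

## C Analysis of the Random Walk

This appendix proves Theorem 3.4. Write $s_{uv}=s(u,v)$, and let $E(U)$ be the set of edges with both ends in $U$.

### C.1 An Expanding Subgraph

**Lemma C.1.** *There is a nonempty vertex set $U$ such that, with $h=\frac b2\sqrt{n/|U|}$,*

$$
\sum_{uv\in E(U)}|x_u-s_{uv}x_v|\ge h\|x\|_1\qquad\text{for all }x\in\{-1,0,1\}^U.\tag{7}
$$

*Proof.* Suppose not, and start with all vertices in $U$. Repeatedly choose an $x$ that violates (7), label its support by $x$, and delete that support from $U$. This eventually labels every vertex.

An edge violated by the final labeling contributes at least one to the left side of (7) in the first round that deletes one of its ends. The number of violated edges is therefore strictly less than

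$$
\sum_{\text{rounds}}\frac{b\sqrt n}2\cdot\frac{\|x\|_1}{\sqrt{|U|}}\le\frac{b\sqrt n}2\sum_{i=1}^ni^{-1/2}\le bn.
$$

This contradicts the assumption on the frustration. ∎

Fix this set $U$. Note that $h\ge1/2$ and $|U|\ge2$.

### C.2 A Sobolev Inequality and Its Spectral Consequence

For $f\in\mathbb R^U$, define

$$
\mathcal E(f)=\sum_{uv\in E(U)}(f_u-s_{uv}f_v)^2,\qquad n_f(\tau)=\#\{u:|f_u|\ge\tau\}.
$$

**Lemma C.2.** *For every $f$, we have $\sup_{\tau>0}\tau^2\sqrt{n_f(\tau)}\le2112\,\mathcal E(f)/h$.*

*Proof.* Assume $f\ne0$. Let $\tau$ attain the supremum, and put $a=n_f(\tau)\ge1$. By maximality, $n_f(\tau/2)\le16a$. Set $J=\lceil32\sqrt a\rceil\le33\sqrt a$ and $w=\tau/(4J)$.

Partition $[\tau/2,\tau)$ into $J$ windows of the form $[\theta-w,\theta+w)$. Call a window *light* if it contains $|f_u|$ for at most $\sqrt a$ vertices $u$. At most $16\sqrt a$ windows are not light, so at least $J/2$ are light.

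For a light window with center $\theta$, apply (7) to

$$
x_u=\operatorname{sign}(f_u)\,\mathbf 1\{|f_u|\ge\theta\}.
$$

The edges contribute at least $ha$ in total. An edge contributes one if exactly one end is in the support of $x$. It contributes two if both ends are in the support and $x$ violates it. All other edges contribute zero.

Discard the edges for which one value of $|f|$ lies in $[\theta-w,\theta)$ and the other in $[\theta,\theta+w)$. Since there are no parallel edges, at most $a/4$ edges are discarded, each contributing one. The remaining contribution is at least $ha-a/4\ge ha/2$.

Now fix an edge $uv$, and let the integer $i$ be its remaining contribution summed over all light windows. We claim that $|f_u-s_{uv}f_v|\ge iw$.

- If the edge contributes two in some window, then $|f_u-s_{uv}f_v|=|f_u|+|f_v|\ge\tau=4Jw$, while $i\le2J$.
- Otherwise, the interval between $|f_u|$ and $|f_v|$ contains half of each of $i$ disjoint windows. Its length is at least $iw$ and at most $|f_u-s_{uv}f_v|$.

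Thus $(f_u-s_{uv}f_v)^2\ge i^2w^2\ge iw^2$. Summing over edges gives

$$
\mathcal E(f)\ge w^2\cdot\frac J2\cdot\frac{ha}2=\frac{h\tau^2a}{64J}\ge\frac{h\tau^2\sqrt a}{2112}.\qquad∎
$$

Let $\Lambda$ be the symmetric matrix of the quadratic form $\mathcal E$. Its eigenvalues satisfy $0<\lambda_1\le\dots\le\lambda_{|U|}\le2n$, where positivity follows from Lemma C.2.

**Lemma C.3.** *We have $\sum_j\lambda_j^{-2}\le C|U|\log n/h^2$.*

*Proof.* Suppose $\|f\|_1\le1$, and put $\beta=2112\,\mathcal E(f)/h$. Then $n_f(\tau)\le\min\{1/\tau,\beta^2/\tau^4\}$. Splitting the following integral at $\beta^{2/3}$ gives

$$
\|f\|_2^2=\int_0^\infty2\tau\,n_f(\tau)\,d\tau\le3\beta^{2/3}.
$$

Hence $\mathcal E(f)\ge ch\|f\|_2^3$ whenever $\|f\|_1\le1$.

Every column of $nI-\Lambda$ has absolute sum $n$, so $e^{-t\Lambda}=e^{-tn}e^{t(nI-\Lambda)}$ is a contraction in $\ell_1$. For a standard basis vector $e_y$, the function $v(t)=\|e^{-t\Lambda}e_y\|_2^2$ therefore satisfies

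$$
v'(t)=-2\mathcal E(e^{-t\Lambda}e_y)\le-2ch\,v(t)^{3/2}.
$$

Integrating gives $v(t)\le(cht)^{-2}$. Summing over $y$ yields $\sum_ie^{-2t\lambda_i}\le|U|(cht)^{-2}$. At $t=1/\lambda_j$ the left side is at least $je^{-2}$, so

$$
\lambda_j^{-2}\le\frac{e^2|U|}{c^2h^2j}.
$$

Summing over $j$ completes the proof. ∎

Define

$$
T=n\Big(8\sum_j\lambda_j^{-2}\Big)^{1/2},\qquad K=\lceil6T\rceil.
$$

Since $\lambda_j\le2n$ and $|U|\ge2$, we have $T\ge2$. Lemma C.3 and the value of $h$ give

$$
\frac{Kn}{|U|}\le\frac{Cn^{3/2}\sqrt{\log n}}b.\tag{8}
$$

### C.3 Collisions with Opposite Signs

The transition matrix of the walk is symmetric, so every state is recurrent. Give each step the sign of the edge traversed, and sign $+1$ if the walk stays in place. A *visit* is any time at which the walk is in $U$.

**Lemma C.4.** *Start two independent walks at the same uniform vertex of $U$, and run each until it has made $K$ further visits. With probability at least $1/128$, the edges they traverse are together inconsistent.*

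*Proof.* Let $Y_0,Y_1,\dots$ be the positions of one walk at its visits, and let $\xi_j$ be the product of its step signs up to visit $j$. Define

$$
A^\pm(u,v)=\mathbb P_u(Y_1=v,\ \xi_1=\pm1),\qquad A=A^++A^-,\qquad B=A^+-A^-.
$$

Reversing paths shows that $A^+$ and $A^-$ are symmetric. The matrix $A$ is stochastic, and $\mathbb E_x[\xi_j\mathbf 1\{Y_j=y\}]=B^j(x,y)$. Each edge of $E(U)$ is crossed in one step with probability $1/n$, so

$$
f^\top(I-B)f=\frac12\sum_{u,v}\Big[A^+(u,v)(f_u-f_v)^2+A^-(u,v)(f_u+f_v)^2\Big]\ge\frac{\mathcal E(f)}n.
$$

Put $z=1-1/T\ge1/2$, and define

$$
G=\sum_{j\ge0}z^jA^j,\qquad\tilde G=\sum_{j\ge0}z^jB^j,\qquad M(y)=\sum_xG(x,y)^2.
$$

The columns of $G$ sum to $T$, so $M(y)\ge T^2/|U|$. Also $I-zB\succeq z(I-B)\succeq\Lambda/(2n)$. Comparing ordered eigenvalues gives

$$
\sum_{x,y}\tilde G(x,y)^2=\operatorname{tr}\big[(I-zB)^{-2}\big]\le4n^2\sum_j\lambda_j^{-2}=T^2/2.
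$$

Stop the two walks at visits $\zeta$ and $\zeta'$, drawn independently of everything else with $\mathbb P(\zeta\ge j)=\mathbb P(\zeta'\ge j)=z^j$. Marking the second walk with primes, set

$$
Z=\sum_{i\le\zeta,\ j\le\zeta'}\frac{\mathbf 1\{Y_i=Y'_j,\ \xi_i\ne\xi'_j\}}{M(Y_i)}.
$$

Since $\mathbf 1\{\xi_i\ne\xi'_j\}=(1-\xi_i\xi'_j)/2$,

$$
\mathbb EZ=\frac1{2|U|}\sum_{x,y}\frac{G(x,y)^2-\tilde G(x,y)^2}{M(y)}\ge\frac12-\frac14=\frac14.
$$

For the second moment, let $\ell(y)=\#\{i\le\zeta:Y_i=y\}$. Then $Z\le\sum_y\ell(y)\ell'(y)/M(y)$. Splitting according to which visit comes first gives

$$
\mathbb E_x[\ell(y)\ell(y')]\le G(x,y)G(y,y')+G(x,y')G(y',y).
$$

The walks are independent given their starting point, so

$$
\mathbb EZ^2\le\frac4{|U|}\sum_{x,y,y'}\frac{G(x,y)^2G(y,y')^2}{M(y)M(y')}=\frac4{|U|}\sum_{y,y'}\frac{G(y,y')^2}{M(y')}=4.
$$

By Cauchy–Schwarz, $\mathbb P(Z>0)\ge1/64$. On this event, two traversed paths have the same endpoints and opposite sign products, so no labeling satisfies both. Finally, $\mathbb P(\max\{\zeta,\zeta'\}>K)\le2e^{-6}<1/128$. ∎

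### C.4 Proof of Theorem 3.4

The algorithm knows neither $U$ nor the time needed for $K$ visits. We show that its dyadic walk lengths account for both.

Let $(W_t)_{t\in\mathbb Z}$ be the stationary walk with uniform marginals. For a visit $t$, consider the path from the $K$-th preceding visit to the $K$-th following visit. Call $t$ *good* if the edges of this path are inconsistent. Let $d(t)$ be the larger of the time distances from $t$ to its two ends. Note that $d(t)\ge K>1$.

Given $W_0$, the forward and backward walks are independent copies. Lemma C.4 therefore gives

$$
\mathbb P(0\text{ is a good visit})\ge\frac{|U|}{128n}.
$$

We use the following counting fact twice. Among any $\rho$ consecutive times, at most $2K$ are visits with $d(t)>\rho$. Indeed, such a visit must be among the first $K$ or the last $K$ visits in that interval.

By (8), we may assume $Q\ge2048Kn/|U|$. The counting fact and stationarity give

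$$
\mathbb P\big(W_0\in U,\ d(0)>Q\big)\le\frac{2K}Q\le\frac{|U|}{1024n}.
$$

For $\rho\in\{1,2,4,\dots,Q\}$, let $p_\rho$ be the probability that $0$ is a good visit with $\rho<d(0)\le2\rho$. The last two displays imply

$$
\sum_\rho p_\rho\ge\frac{|U|}{256n}.
$$

The number of good visits $t\in\{1,\dots,\rho\}$ with $\rho<d(t)\le2\rho$ has mean $\rho p_\rho$ and never exceeds $2K$. It is therefore positive with probability at least $\rho p_\rho/(2K)$. When it is positive, the path $W_{-2\rho},\dots,W_{3\rho}$ is inconsistent. This path has the law of a walk of $5\rho$ steps from a uniform vertex.

The procedure runs $Q/\rho$ independent walks of that length. The probability that it does not reject is thus at most

$$
\exp\Big(-\sum_\rho\frac Q\rho\cdot\frac{\rho p_\rho}{2K}\Big)\le\exp\Big(-\frac{Q|U|}{512Kn}\Big)\le e^{-4}.\qquad∎
$$
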